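# How Many Kernel Evaluations Determine a Spectrum? Multilevel Nyström Estimation for Near-Optimal Query Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning methods depend on the eigenvalues of a kernel matrix that is too large to form. For a symmetric $N\times N$ matrix with entries in $[-1,1]$, a random principal submatrix with $\widetilde O(\varepsilon^{-4})$ entries determines every eigenvalue to within $\varepsilon N$. Bhattacharjee, Dexter, Drineas, Musco and Ray asked whether $\widetilde O(\varepsilon^{-2})$ entries suffice when they may be chosen freely, and left the question open even for positive semidefinite (PSD) matrices. We answer it in both cases. For PSD matrices the answer is yes. We introduce a non-adaptive *multilevel Nyström estimator* that reads $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ entries, which is optimal up to the logarithmic factor. It applies to every bounded PSD kernel and every data distribution, and it also returns principal directions, with no assumption on eigenvalue gaps or decay. For indefinite matrices the answer is no. We prove that every algorithm, adaptive or not, needs $\Omega(\varepsilon^{-4})$ entries to estimate even the largest eigenvalue.

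## 1 Introduction

The spectrum of a kernel matrix is a basic summary of a dataset. It gives the variance explained by kernel PCA, guides the choice of the number of clusters, and underlies spectral measures of diversity. Forming the matrix on $N$ points takes about $N^2$ kernel evaluations, and each evaluation can itself be expensive. One would therefore like to recover the spectrum from a small part of the matrix.

Bhattacharjee et al. (2023) formalized this task. Given query access to a symmetric matrix $A\in[-1,1]^{N\times N}$ with eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_N(A)$, the goal is to find estimates satisfying

$$\max_i\ \bigl|\widehat\lambda_i-\lambda_i(A)/N\bigr|\le\varepsilon. \tag{1}$$

They showed that a random principal submatrix suffices, and Swartworth and Woodruff (2025) reduced its order to $\widetilde O(\varepsilon^{-2})$. Here $\widetilde O$ hides powers of $\log(1/\varepsilon)$.

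That order is nearly optimal, but the submatrix has $\widetilde O(\varepsilon^{-4})$ entries, whereas the standard lower bound for unrestricted algorithms is $\Omega(\varepsilon^{-2})$. Bhattacharjee et al. asked whether general queries can reach $\varepsilon^{-2}$ up to logarithmic factors, and noted that this was unknown even for PSD matrices. In statistical terms, $n$ samples determine a kernel's spectrum to accuracy $n^{-1/2}$. The question is whether roughly $n$ kernel evaluations do as well.

### 1.1 Our Results on PSD Matrices

We show that they do. To see the obstacle, consider the Nyström method, which projects the data onto the span of some landmark points. About $1/\varepsilon$ landmarks are needed to capture eigenvalues of size $\varepsilon$. About $1/\varepsilon^2$ data points are needed to estimate eigenvalues of constant size. Comparing every point with every landmark costs $\widetilde O(\varepsilon^{-3})$ evaluations, and this is the best bound we know to follow from earlier work.

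Our estimator meets the two requirements at different levels. At level $\ell$, it compares about $2^{-\ell}\varepsilon^{-2}$ points with about $2^\ell$ landmarks. It uses these values only to estimate how the projected covariance changes when the number of landmarks doubles. Each level costs $\widetilde O(\varepsilon^{-2})$ evaluations.

The last level has only about $1/\varepsilon$ points, so a direct bound on the operator norm of the error gives accuracy about $\sqrt\varepsilon$. We instead bound the error in a weighted norm adapted to each target eigenvalue. The directions added at late levels are almost orthogonal to the eigenvectors with large eigenvalues, and this compensates for the small number of points at those levels.

### 1.2 Our Results on Indefinite Matrices

Without positive semidefiniteness, we show that no such saving is possible. We plant a weak rank-one signal in a random sign matrix. After $c\varepsilon^{-4}$ adaptive queries, the posterior of the planted vector is still a high-temperature Ising model, and this prevents detection of the signal.

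Our contributions are:

- A non-adaptive estimator that achieves (1) for PSD matrices with $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ queries.
- The same guarantee for the population spectrum of any bounded PSD kernel, together with a guarantee for each estimated principal direction.
- An $\Omega(\varepsilon^{-4})$ lower bound for adaptive algorithms on indefinite matrices.

The query complexity of (1) is therefore $\widetilde\Theta(\varepsilon^{-2})$ for PSD matrices and $\widetilde\Theta(\varepsilon^{-4})$ in general.

## 2 Related Works

**Eigenvalue approximation from few entries.** Bakshi, Chepurko and Jayaram (2020) used random submatrices to test positive semidefiniteness. Bhattacharjee et al. (2023) and Swartworth and Woodruff (2025) obtained the bounds for (1) described above. The latter paper also approximates the top eigenvector of a PSD matrix from $O(1/\varepsilon)$ columns. Eigenvector approximation is studied further by Menand and Waingarten (2026) and by Bhattacharjee, Musco and Rutkowski (2026). Menand, Waingarten and Woodruff (2026) prove sample and query bounds in the $\ell_2^2$-sampling model, where the entries are unbounded and the permitted error is $\varepsilon\|A\|_F$.

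**Concentration of kernel spectra.** Koltchinskii and Giné (2000) studied the convergence of kernel matrix spectra to their population limits. For bounded PSD kernels, Hilbert–Schmidt concentration of the empirical covariance gives the dimension-free rate $n^{-1/2}$ (Rosasco, Belkin and De Vito, 2010; Ospanov and Farnia, 2025, Theorem 1). We use this argument to reduce to a finite pool of points. Weighting a perturbation by the distance to a target eigenvalue is an idea from relative perturbation theory; see Jirak and Wahl (2020).

**Nyström and multilevel methods.** Williams and Seeger (2001) introduced the Nyström method to kernel learning. Our Lemma 2 is a standard bound on its residual, in the style of Rudi, Camoriano and Rosasco (2015). Sterge et al. (2020) analyze single-level Nyström kernel PCA. Estimating a telescoping sum with fewer samples for the more expensive terms is the principle of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). A query pattern made of rectangles of equal area appears in the rank tester of Balcan et al. (2019). Our contribution is the multilevel covariance estimator and the proof that it preserves all eigenvalues.

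**Lower bounds.** Bounds of order $\varepsilon^{-4}$ were known for algorithms that read a principal submatrix and, under Frobenius normalization, for linear sketches (Swartworth and Woodruff, 2023). Spiked random matrices are the usual hard instances for sketches. We are not aware of an earlier bound of this order for adaptive queries to bounded matrices. For the related problem of estimating Max-Cut, He (2026) proves tight non-adaptive bounds and a cubic adaptive lower bound. Our proof uses the decomposition of high-temperature Ising measures due to Bauerschmidt and Bodineau (2019).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, and $\preceq$ for the PSD order. Logarithms are natural unless a base is shown.

### 3.1 Kernels and Covariance Operators

Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map into a separable Hilbert space. We assume throughout that $k(x,x)\le1$. For a distribution $P_X$, define

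$$C=\mathbb E_{x\sim P_X}\bigl[\phi(x)\phi(x)^\top\bigr].$$

Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ sum to at most one. We pad finite lists of eigenvalues with zeros.

A PSD matrix $A\in[-1,1]^{N\times N}$ is the special case in which $P_X$ is uniform on $[N]$ and $k(i,j)=A_{ij}$. In that case $\lambda_i=\lambda_i(A)/N$.

### 3.2 The Query Model

A query returns one exact kernel value or matrix entry. An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer. Algorithms may be randomized, and we count their worst-case number of queries. Operation counts refer to exact real arithmetic.

### 3.3 Concentration Inequalities

We use two inequalities from Tropp (2012). Let $X_j$ be independent symmetric random matrices of order at most $n$.

*Matrix Chernoff.* If $0\preceq X_j\preceq RI$ and $\sum_j\mathbb EX_j=\mu I$, then
$$\mathbb P\Bigl(\lambda_{\min}\bigl(\textstyle\sum_jX_j\bigr)\le\mu/2\Bigr)\le n e^{-\mu/(8R)}.$$

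*Matrix Bernstein.* If $\mathbb EX_j=0$, $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j^2\|\le v$, then
$$\mathbb P\Bigl(\bigl\|\textstyle\sum_jX_j\bigr\|\ge t\Bigr)\le2n\exp\Bigl(-\dfrac{t^2/2}{v+Rt/3}\Bigr).$$

We also use two functional inequalities.

*Gaussian log-Sobolev* (Gross, 1975). If $\nu$ has a smooth positive density $f$ with respect to $\mathcal N(0,1)$, then $\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))\le\frac12\mathbb E_\nu[(f'/f)^2]$.

*Brascamp–Lieb* (1976). Under a density proportional to $e^{-V}$ with $\nabla^2V\succeq\kappa I$ and $\kappa>0$, every smooth Lipschitz $g$ satisfies $\operatorname{Var}(g)\le\kappa^{-1}\mathbb E\|\nabla g\|^2$.

## 4 Multilevel Nyström Estimation of Kernel Spectra

Given $\varepsilon,\delta\in(0,1/2]$, set

$$L=\lceil\log_2(11/\varepsilon)\rceil,\qquad \eta=2^{-L},\qquad n=\lceil4\eta^{-2}\log(3/\delta)\rceil,\qquad \Lambda=\lceil\log(6n^2/\delta)\rceil.$$

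Write $\tau_\ell=2^{-\ell}$. For $1\le\ell\le L$, set

$$m_\ell=16\Lambda/\tau_\ell,\qquad s_\ell=1024\Lambda\tau_\ell/\eta^2.$$

**Definition 1 (Multilevel Nyström estimator).** Draw a pool of $n$ independent points from $P_X$. All later draws are independent and uniform from this pool, with replacement.

1. Draw $m_L$ landmarks. Let $\Pi_\ell$ be the orthogonal projector onto the span of the feature vectors of the first $m_\ell$ landmarks, and let $\Pi_0=0$.
2. For each $\ell$, draw points $x_{\ell,1},\dots,x_{\ell,s_\ell}$.
3. On the range of $\Pi_L$, form
$$\widehat C=\sum_{\ell=1}^L\frac1{s_\ell}\sum_{j=1}^{s_\ell}Y_\ell(x_{\ell,j}),\qquad Y_\ell(x)=\Pi_\ell\phi(x)\phi(x)^\top\Pi_\ell-\Pi_{\ell-1}\phi(x)\phi(x)^\top\Pi_{\ell-1}.$$

Let $r=\operatorname{rank}\Pi_L$. Return the eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_r$ of $\widehat C$ and corresponding orthonormal eigenvectors $\widehat u_1,\dots,\widehat u_r$. Set $\widehat\lambda_i=0$ for $i>r$.

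**Remark 1.** The estimator needs only kernel values. A Cholesky factorization of the landmarks' kernel matrix, taken in order and skipping zero pivots, gives an orthonormal basis adapted to $\Pi_1,\dots,\Pi_L$. The coordinates of $\Pi_\ell\phi(x)$ are found by a triangular solve from the kernel values between $x$ and the first $m_\ell$ landmarks. These coordinates also determine $\Pi_{\ell-1}\phi(x)$.

The queries are therefore non-adaptive, and their number is at most

$$m_L^2+\sum_{\ell=1}^Lm_\ell s_\ell=O(L\Lambda^2/\eta^2). \tag{2}$$

Forming $\widehat C$ takes $O(m_L^3+\sum_\ell s_\ell m_\ell^2)=O(\Lambda^3/\varepsilon^3)$ operations. It remains only to diagonalize a matrix of order $O(\Lambda/\varepsilon)$.

**Theorem 1.** *For every PSD kernel with $k(x,x)\le1$ and every distribution $P_X$, the multilevel Nyström estimator uses $O(\varepsilon^{-2}\log(1/\delta))$ samples and*

$$O\Bigl(\varepsilon^{-2}\,\log\frac1\varepsilon\,\log^2\frac1{\varepsilon\delta}\Bigr)$$

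*non-adaptive kernel evaluations. With probability at least $1-\delta$,*

$$\sup_{i\ge1}|\widehat\lambda_i-\lambda_i|\le\varepsilon\qquad\text{and}\qquad\max_{i\le r}\bigl|\langle\widehat u_i,C\widehat u_i\rangle-\lambda_i\bigr|\le\varepsilon.$$

*Proof.* See Appendix A.1. ∎

The second inequality is a guarantee for kernel PCA: each estimated direction captures the same second moment as the corresponding population direction, up to $\varepsilon$. The first inequality settles the PSD case of the question in Section 1.

**Corollary 1.** *For PSD matrices $A\in[-1,1]^{N\times N}$, guarantee (1) can be achieved with probability $2/3$ using $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ non-adaptive queries. For sufficiently small $\varepsilon$ and $N\ge100/\varepsilon^2$, every algorithm needs $\Omega(\varepsilon^{-2})$ queries.*

*Proof.* See Appendix A.2. The lower bound is standard and is included for completeness. ∎

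The theorem also applies to other norms and to matrices with unbounded entries.

**Corollary 2.** *(a) Fix $\alpha>1$. In the setting of Theorem 1, the whole eigenvalue sequence can be estimated to $\ell_\alpha$ error $\varepsilon$, with probability $2/3$, using $\widetilde O(\varepsilon^{-2\alpha/(\alpha-1)})$ evaluations.*

*(b) Let $A$ be any nonzero PSD matrix whose diagonal is known. All its eigenvalues can be estimated to within $\varepsilon\operatorname{Tr}A$, with probability $2/3$, using $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ further entries.*

*Proof.* See Appendix A.3. ∎

## 5 Query Complexity of Indefinite Matrices

The estimator of Section 4 relies on computing orthogonal projections of feature vectors from kernel values. An indefinite matrix has no such feature vectors. The next theorem shows that no other technique, including adaptive querying, can recover the saving.

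**Theorem 2.** *There are absolute constants $c_0,C_0,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $N\ge C_0/\varepsilon^2$. Suppose that a randomized adaptive algorithm estimates $\lambda_1(A)/N$ to within $\varepsilon$, with probability at least $2/3$, for every symmetric $A\in\{-1,0,1\}^{N\times N}$. Then it makes at least $c_0\varepsilon^{-4}$ queries.*

*Proof.* See Appendix A.4. ∎

Consequently, the principal submatrix algorithm of Swartworth and Woodruff (2025) is optimal up to logarithmic factors among all algorithms that query entries. Our hard matrices are bipartite, so the lower bound also holds for the largest singular value of a bounded rectangular matrix.

## 6 Conclusion

We determined, up to logarithmic factors, how many entries are needed to approximate the spectrum of a bounded symmetric matrix. The answer is $\varepsilon^{-2}$ for PSD matrices and $\varepsilon^{-4}$ in general, and non-adaptive algorithms attain both rates. For kernel methods, the worst-case eigenvalue accuracy of $n$ samples is available from $\widetilde O(n)$ kernel evaluations.

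We have not determined the exact logarithmic factors. Our upper bound also assumes exact kernel values, and the complexity under noisy evaluations remains to be studied.

## References

- A. Bakshi, N. Chepurko, R. Jayaram. Testing positive semi-definiteness via random submatrices. FOCS, 2020.
- M.-F. Balcan, Y. Li, D. Woodruff, H. Zhang. Testing matrix rank, optimally. SODA, 2019.
- R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.
- R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. ICALP, 2023.
- R. Bhattacharjee, C. Musco, D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
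- L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.
- S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.
- S. Heinrich. Multilevel Monte Carlo methods. Large-Scale Scientific Computing, 2001.
- M. Jirak, M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. Proc. AMS, 2020.
- V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. Bernoulli, 2000.
- N. Menand, E. Waingarten. Locally approximating the top eigenvector of bounded entry matrices. arXiv:2607.08556, 2026.
- N. Menand, E. Waingarten, D. Woodruff. Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation. arXiv:2612.02178, 2026.
- A. Ospanov, F. Farnia. Do Vendi scores converge with finite samples? Truncated Vendi score for finite-sample convergence guarantees. UAI, 2025.
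- L. Rosasco, M. Belkin, E. De Vito. On learning with integral operators. JMLR, 2010.
- A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.
- N. Sterge, B. Sriperumbudur, L. Rosasco, A. Rudi. Gain with no pain: efficiency of kernel-PCA by Nyström sampling. AISTATS, 2020.
- W. Swartworth, D. Woodruff. Optimal eigenvalue approximation via sketching. STOC, 2023.
- W. Swartworth, D. Woodruff. Tight sampling bounds for eigenvalue approximation. SODA, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. NeurIPS 13, 2001.

## Appendix A Proofs

### A.1 Proof of Theorem 1

The sample and query counts follow from Definition 1 and (2). For the accuracy, we bound in turn the errors from the pool, the landmarks, and the multilevel sampling. Let $C_n$ be the average of $\phi(x)\phi(x)^\top$ over the pool.

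**Lemma 1.** *With probability at least $1-\delta/3$, we have $\|C_n-C\|\le\eta$.*

*Proof.* Independence and $\|\phi\phi^\top\|_F\le1$ give $\mathbb E\|C_n-C\|_F^2\le1/n$. Replacing one point changes $\|C_n-C\|_F$ by at most $\sqrt2/n$. By McDiarmid's inequality, with probability at least $1-\delta/3$,
$$\|C_n-C\|_F\le\frac{1+\sqrt{\log(3/\delta)}}{\sqrt n}\le\eta.\qquad∎$$

Now condition on the pool, and work in the span of its feature vectors. This space has dimension at most $n$.

**Lemma 2.** *With probability at least $1-\delta/3$ over the landmarks, for every $0\le\ell\le L$,*
$$u^\top C_nu\le\tau_\ell\|u\|^2\qquad\text{whenever }\Pi_\ell u=0. \tag{3}$$

*Proof.* The case $\ell=0$ holds because $\|C_n\|\le1$. Fix $\ell\ge1$ and write $\tau=\tau_\ell$. For the $j$th landmark, with feature vector $\phi_j$, set
$$X_j=(C_n+\tau I)^{-1/2}(\phi_j\phi_j^\top+\tau I)(C_n+\tau I)^{-1/2}.$$
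Then $\mathbb EX_j=I$ and $0\preceq X_j\preceq(2/\tau)I$. By the matrix Chernoff inequality, except with probability $ne^{-m_\ell\tau/16}=ne^{-\Lambda}$,
$$\frac1{m_\ell}\sum_{j\le m_\ell}\phi_j\phi_j^\top+\tau I\succeq\frac12(C_n+\tau I).$$
Evaluating both sides at a vector orthogonal to these landmarks gives (3). Since $L\le n$, the total failure probability is at most $n^2e^{-\Lambda}\le\delta/3$. ∎

Condition also on landmarks satisfying (3), and let $\overline C=\Pi_LC_n\Pi_L$. This operator has the same nonzero eigenvalues as $C_n^{1/2}\Pi_LC_n^{1/2}$. Moreover,
$$\|C_n-C_n^{1/2}\Pi_LC_n^{1/2}\|=\|(I-\Pi_L)C_n(I-\Pi_L)\|\le\eta.$$
Weyl's inequality therefore gives
$$|\lambda_i(\overline C)-\lambda_i(C_n)|\le\eta\qquad\text{for all }i. \tag{4}$$

From now on we work in the range of $\Pi_L$. The sum defining $\widehat C$ telescopes in expectation, so $\mathbb E\widehat C=\overline C$. The next lemma is the main step.

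**Lemma 3 (Weighted concentration).** *Fix $z\ge0$, and let $H=|\overline C-zI|+\eta I$ and $W=H^{-1/2}$. With probability at least $1-2ne^{-\Lambda}$,*
$$\|W(\widehat C-\overline C)W\|\le\tfrac12.$$

*Proof.* **Step 1: bounds on the weight.** Put $\zeta=z+\eta$. For $\lambda\ge0$, the inequalities $\lambda\le z+|\lambda-z|$ and $z\le\lambda+|\lambda-z|$ give
$$\frac{\lambda}{|\lambda-z|+\eta}\le\frac\zeta\eta,\qquad\frac{\zeta}{|\lambda-z|+\eta}\le1+\frac\lambda\eta.$$
Since $W$ is a function of $\overline C$, it follows that
$$W^2\preceq\frac1\eta I,\qquad W\overline CW\preceq\frac\zeta\eta I,\qquad W^2\preceq\frac{\eta I+\overline C}{\eta\zeta}. \tag{5}$$

Let $Q_\ell=\Pi_\ell-\Pi_{\ell-1}$. These are mutually orthogonal projectors that sum to $I$. Applying (3) at level $\ell-1$ gives
$$Q_\ell\overline CQ_\ell\preceq2\tau_\ell Q_\ell. \tag{6}$$
Combining (6) with the last bound in (5) and with $\eta\le\tau_\ell$, we obtain
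$$\|Wb\|^2\le\frac{3\tau_\ell}{\eta\zeta}\|b\|^2\qquad\text{for }b\in\operatorname{range}Q_\ell. \tag{7}$$

**Step 2: the increments.** Let $x$ be uniform on the pool and put $\psi=\Pi_L\phi(x)$. Then $\|\psi\|\le1$ and $\mathbb E\psi\psi^\top=\overline C$. Define
$$b_\ell=Q_\ell\psi,\qquad c_\ell=\tfrac12(\Pi_\ell+\Pi_{\ell-1})\psi,\qquad e_\ell=\psi-c_\ell=\tfrac12Q_\ell\psi+\sum_{j>\ell}Q_j\psi.$$
Then $Y_\ell(x)=b_\ell c_\ell^\top+c_\ell b_\ell^\top$, and $\|b_\ell\|,\|c_\ell\|\le1$.

Write $X_\ell=WY_\ell(x)W$. Every square matrix $F$ satisfies $(F+F^\top)^2\preceq2(FF^\top+F^\top F)$. Also $c_\ell c_\ell^\top\preceq2\psi\psi^\top+2e_\ell e_\ell^\top$. Hence
$$\sum_\ell\tau_\ell^{-1}\mathbb EX_\ell^2\preceq2V_1+4V_2+4V_3,$$
where
$$\begin{aligned}
V_1&=\sum_\ell\tau_\ell^{-1}\,\mathbb E\bigl[\|Wc_\ell\|^2\,Wb_\ell b_\ell^\top W\bigr],\\
V_2&=\sum_\ell\tau_\ell^{-1}\,\mathbb E\bigl[\|Wb_\ell\|^2\,W\psi\psi^\top W\bigr],\\
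V_3&=\sum_\ell\tau_\ell^{-1}\,\mathbb E\bigl[\|Wb_\ell\|^2\,We_\ell e_\ell^\top W\bigr].
\end{aligned}$$

**Step 3: the variance.** For $V_1$, use $\|Wc_\ell\|^2\le1/\eta$ and (6):
$$V_1\preceq\eta^{-1}W\Bigl(\sum_\ell2Q_\ell\Bigr)W\preceq2\eta^{-2}I.$$

For $V_2$, inequality (7) and $\sum_\ell\|b_\ell\|^2\le1$ give $\sum_\ell\tau_\ell^{-1}\|Wb_\ell\|^2\le3/(\eta\zeta)$ for every $x$. By (5),
$$V_2\preceq\frac3{\eta\zeta}W\overline CW\preceq3\eta^{-2}I.$$
Note that the dependence on $z$ has cancelled.

For $V_3$, fix a vector $u$. By (6) and the triangle inequality,
$$\bigl(\mathbb E\langle u,e_\ell\rangle^2\bigr)^{1/2}\le\sum_{j\ge\ell}\|\overline C^{1/2}Q_ju\|\le\sum_{j\ge\ell}\sqrt{2\tau_j}\,\|Q_ju\|.$$
Young's convolution inequality then gives
$$\sum_\ell\tau_\ell^{-1}\mathbb E\langle u,e_\ell\rangle^2\le2\sum_\ell\Bigl(\sum_{j\ge\ell}2^{-(j-\ell)/2}\|Q_ju\|\Bigr)^2\le\frac{2\|u\|^2}{(1-2^{-1/2})^2}\le24\|u\|^2.$$
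Since $\|Wb_\ell\|^2\le1/\eta$, we get $V_3\preceq24\eta^{-1}W^2\preceq24\eta^{-2}I$. Altogether,
$$\sum_\ell\tau_\ell^{-1}\mathbb EX_\ell^2\preceq112\,\eta^{-2}I. \tag{8}$$

**Step 4: concentration.** The matrix $W(\widehat C-\overline C)W$ is a sum of independent centered matrices, of which $s_\ell$ are distributed as $(X_\ell-\mathbb EX_\ell)/s_\ell$.

Each $Y_\ell(x)$ is a difference of two PSD matrices of norm at most one, so $\|X_\ell\|\le1/\eta$. As $s_\ell\ge1024\Lambda/\eta$, every summand has norm at most $R=2/(1024\Lambda)$. By (8), the variance parameter is at most $v=112/(1024\Lambda)$. Since $(1/8)/(v+R/6)\ge\Lambda$, the matrix Bernstein inequality with $t=1/2$ proves the lemma. ∎

Apply Lemma 3 with $z$ equal to each of the $r\le n$ eigenvalues of $\overline C$. These numbers are fixed by our conditioning. The total failure probability is at most $2n^2e^{-\Lambda}\le\delta/3$. Thus the conclusions of all three lemmas hold with probability at least $1-\delta$, and we assume them below.

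**Eigenvalues.** Fix $i\le r$ and take $z=\lambda_i(\overline C)$. Lemma 3 says that
$$g_-(\overline C)\preceq\widehat C\preceq g_+(\overline C),\qquad g_\pm(\lambda)=\lambda\pm\tfrac12\bigl(|\lambda-z|+\eta\bigr).$$
Both functions $g_\pm$ are increasing. Hence the $i$th eigenvalue of $g_\pm(\overline C)$ is $g_\pm(z)=z\pm\eta/2$. By monotonicity of eigenvalues in the PSD order,
$$|\widehat\lambda_i-z|\le\eta/2. \tag{9}$$
For $i>r$, both $\widehat\lambda_i$ and $\lambda_i(\overline C)$ are zero. Together with (4) and Lemma 1, this gives $|\widehat\lambda_i-\lambda_i|\le5\eta/2\le\varepsilon$ for all $i$.

**Principal directions.** Keep the same $i$ and $z$. Write $u=\widehat u_i$ and $h=\|H^{1/2}u\|$. First,
$$\|W(\overline C-zI)u\|=\|W(H-\eta I)u\|\ge h-\sqrt\eta.$$
Second, $(\overline C-zI)u=(\widehat\lambda_i-z)u-(\widehat C-\overline C)u$. By (9) and Lemma 3,
$$\|W(\overline C-zI)u\|\le\tfrac12\sqrt\eta+\tfrac12h.$$
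These two bounds give $h\le3\sqrt\eta$, and therefore
$$|u^\top\overline Cu-z|\le u^\top|\overline C-zI|u=h^2-\eta\le8\eta.$$
Finally, $u^\top\overline Cu=u^\top C_nu$ is within $\eta$ of $u^\top Cu$, and $|z-\lambda_i|\le2\eta$. Hence $|u^\top Cu-\lambda_i|\le11\eta\le\varepsilon$. ∎

### A.2 Proof of Corollary 1

The upper bound is Theorem 1 with $P_X$ uniform on $[N]$ and $\delta=1/3$.

For the lower bound, let $A=xx^\top$, where the $x_i$ are independent Bernoulli variables with common mean either $1/2$ or $1/2+4\varepsilon$. Then $\lambda_1(A)/N$ is the average of the $x_i$. By Chebyshev's inequality, it lies within $\varepsilon/2$ of the mean with probability at least $0.99$. An algorithm achieving (1) therefore identifies the mean with probability at least $0.65$.

On the other hand, $T$ queries can be answered by revealing at most $2T$ of the $x_i$. By the chain rule, the KL divergence between the two laws of the answers is $O(T\varepsilon^2)$. Pinsker's inequality gives $T=\Omega(\varepsilon^{-2})$. ∎

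### A.3 Proof of Corollary 2

**Part (a).** Apply Theorem 1 with accuracy $\gamma=\frac12\varepsilon^{\alpha/(\alpha-1)}$, and return $\widetilde\lambda_i=\max\{\widehat\lambda_i-\gamma,0\}$. Then $0\le\lambda_i-\widetilde\lambda_i\le\min\{\lambda_i,2\gamma\}$, so
$$\sum_i|\lambda_i-\widetilde\lambda_i|^\alpha\le(2\gamma)^{\alpha-1}\sum_i\lambda_i\le\varepsilon^\alpha.$$

**Part (b).** Write $A_{ij}=\langle f_i,f_j\rangle$ and discard the indices with $f_i=0$. Take $P_X(i)=A_{ii}/\operatorname{Tr}A$ and $\phi(i)=f_i/\|f_i\|$. Each kernel value $A_{ij}/\sqrt{A_{ii}A_{jj}}$ costs one query. The covariance $C=\sum_if_if_i^\top/\operatorname{Tr}A$ has the same nonzero eigenvalues as $A/\operatorname{Tr}A$, so Theorem 1 applies. ∎

### A.4 Proof of Theorem 2

We construct two distributions whose top eigenvalues are separated, and then show that few queries cannot distinguish them. Throughout, $o(1)$ refers to the limit $p\to\infty$.

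**Constants.** By Vershynin (2010, Theorem 5.39), there is an absolute constant $C_1\ge1$ such that a $p\times q$ matrix of independent uniform signs has norm at most $\sqrt q+C_1\sqrt p$ with probability $1-o(1)$. Set
$$\beta=\frac1{2000},\qquad D=\lceil100C_1^2/\beta^2\rceil,\qquad q=Dp,\qquad\theta=\frac\beta p,\qquad C_2=\theta^2pq=\beta^2D.$$
Choose an absolute constant $\rho\in(0,1)$ so small that $\omega:=2\rho\log(600/\rho)\le6$ and
$$160\beta+80C_2\rho^2+\sqrt{C_2}\,\bigl(32\sqrt\omega+240\sqrt\rho\bigr)\le\tfrac14. \tag{10}$$
Then choose $c\in(0,1)$ so small that, for all large $p$, the integer $s=\lceil cp/\rho^2\rceil$ satisfies
$$s\le p,\qquad2^s\binom qs\le e^{\rho p/2}. \tag{11}$$
This is possible because $\binom qs\le(eq/s)^s$. Put $T=\lfloor cp^2\rfloor$.

**The two distributions.** Let $Z$ be a $p\times q$ standard Gaussian matrix, let $a$ be uniform on $\{\pm1\}^p$, and let $v\sim\mathcal N(0,I_q)$, all independent. Define
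$$\mathbb P_0:\ Y=Z,\qquad\qquad\mathbb P_1:\ Y=\sqrt\theta\,av^\top+Z.$$
Let $B=\operatorname{sign}(Y)$, taken entrywise.

**Lemma 4.** *With probability $1-o(1)$, we have $\|B\|\le(1+\beta/10)\sqrt q$ under $\mathbb P_0$, and $\|B\|\ge(1+\beta/5)\sqrt q$ under $\mathbb P_1$.*

*Proof.* The first claim follows from the choice of $D$.

Under $\mathbb P_1$, condition on $a$ and let $\xi_j=\langle a,B_j\rangle^2/p$, where $B_j$ is the $j$th column. These variables are independent and identically distributed. The formula for the correlation of Gaussian signs gives
$$\mathbb E\xi_j=1+(p-1)\frac2\pi\arcsin\frac\theta{1+\theta}=1+\frac{2\beta}\pi+o(1).$$
Given also $v_j$, the variables $a_iB_{ij}$ are independent signs whose means are at most $\sqrt\theta|v_j|$ in absolute value. Hence $\mathbb E\xi_j^2=O(1)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\|B\|^2\ge\sum_j\xi_j\ge(1+\beta/2)q\ge(1+\beta/5)^2q.\qquad∎$$

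We now allow the algorithm to query $Y$ itself. Fix a deterministic adaptive algorithm that queries exactly $T$ distinct entries, and let $\mathcal F_t$ be generated by its first $t$ answers. Let $G$ be the matrix that contains the observed entries and is zero elsewhere. Write $g_j$ for its $j$th column and $d_j$ for the number of queries in that column.

Under $\mathbb P_0$, each answer is standard Gaussian conditionally on the past. Under $\mathbb P_1$, given $(a,v)$, the likelihood ratio of the answers with respect to $\mathbb P_0$ is
$$\mathcal L_{a,v}=\exp\Bigl(\sqrt\theta\,a^\top Gv-\frac\theta2\sum_jd_jv_j^2\Bigr). \tag{12}$$
Integrating out $v$ shows that
$$\mathbb P_1(a\mid\mathcal F_T)\propto\exp\bigl(\tfrac12a^\top Ja\bigr),\qquad J=\theta\sum_j\frac{g_jg_j^\top}{1+\theta d_j},$$
and that $\mathbb E_1[v_j\mid a,\mathcal F_T]=\sqrt\theta\,\langle a,g_j\rangle/(1+\theta d_j)$. With $\Sigma=\mathbb E_1[aa^\top\mid\mathcal F_T]$, we therefore have
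$$\mathbb E_1[a\,v_j\mid\mathcal F_T]=\frac{\sqrt\theta\,\Sigma g_j}{1+\theta d_j}. \tag{13}$$

Let $\mathcal G$ be the event that $\|J-\Delta\|\le1/4$ for some diagonal matrix $\Delta$. Subtracting a diagonal matrix does not change the posterior, since $a_i^2=1$.

**Lemma 5.** *On $\mathcal G$, we have $\|\Sigma\|\le2$.*

*Proof.* We follow Bauerschmidt and Bodineau (2019). Let $K=J-\Delta+I/4$. Then $0\preceq K\preceq I/2$, and the posterior is proportional to $\exp(a^\top Ka/2)$.

Draw $a$ from the posterior, and then draw $y\sim\mathcal N(K^{1/2}a,I)$. Given $y$, the coordinates of $a$ are independent with means $\tanh((K^{1/2}y)_i)$. The density of $y$ is proportional to
$$e^{-\|y\|^2/2}\prod_i\cosh\bigl((K^{1/2}y)_i\bigr),$$
and its negative logarithm has Hessian at least $I-K\succeq I/2$.

For a unit vector $u$, we have $\operatorname{Var}(\langle u,a\rangle\mid y)\le1$. The gradient of $y\mapsto\mathbb E[\langle u,a\rangle\mid y]$ has squared norm at most $1/2$. The law of total variance and the Brascamp–Lieb inequality give $\operatorname{Var}\langle u,a\rangle\le2$. The posterior has mean zero by symmetry, so $u^\top\Sigma u\le2$. ∎

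**Lemma 6.** *For all large $p$, we have $\mathbb P_0(\mathcal G^c)\le11e^{-\rho p}$.*

*Proof.* Let $d=\lfloor\rho^2p\rfloor$. Obtain $G'$ from $G$ by keeping only the first $d$ observed entries of each column. Whether an entry is kept is decided before its value is seen. Let $\Delta_0$ be the diagonal matrix that counts the kept entries in each row, and put $E=G'G'^\top-\Delta_0$.

The set $S=\{j:d_j>d\}$ has at most $T/(d+1)\le s$ elements, and $G$ agrees with $G'$ outside these columns. Using a subscript to denote restriction to a set of columns,
$$\|J-\theta\Delta_0\|\le\theta\|E\|+\theta\|G_S\|^2+\theta\|G'_S\|^2+\theta^2d\,\|G\|^2. \tag{14}$$

We use two standard facts about nets. The unit ball of an $m$-dimensional normed space has a $1/4$-net of size at most $9^m$. The supremum of a bilinear form over two unit balls is at most twice its maximum over two such nets.

**Step 1: the last three terms of (14).** Fix a set $U$ of columns and unit vectors $x,y$. The quantity $x^\top G_Uy$ is the final value of a martingale with conditionally Gaussian increments. Its total conditional variance is at most $\sum_{i,j}x_i^2y_j^2=1$. It therefore exceeds $t$ with probability at most $e^{-t^2/2}$. Taking nets gives
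$$\mathbb P_0\bigl(\|G_U\|^2>40(p+|U|)\bigr)\le(9e^{-5})^{p+|U|}\le e^{-2p}.$$
The same bound holds for $G'$.

Apply these bounds to all sets $U$ of size $s$, and apply the bound for $G$ also to $U=[q]$. By (11), except with probability $3e^{-p}$, the last three terms of (14) sum to at most $160\beta+80C_2\rho^2$.

**Step 2: one bilinear form of $E$.** Define the norm $\|x\|_{(d)}=\max_{|I|\le d}\|x_I\|$ on $\mathbb R^p$, and fix $x$ with $\|x\|_{(d)}\le1$. Let $\sigma_j$ be the inner product of $x$ with the $j$th column of $G'$. Let $w_j\le1$ be the sum of $x_i^2$ over the kept entries of that column. Then
$$X:=x^\top Ex=\sum_j(\sigma_j^2-w_j).$$

For $|\lambda|\le1/4$, define
$$F_\lambda(\sigma,w)=(1+\lambda w)^{-1/2}\exp\frac{\lambda\sigma^2}{2(1+\lambda w)}.$$
For a standard Gaussian $\xi$ and $w+b^2\le1$, direct integration gives $\mathbb EF_\lambda(\sigma+b\xi,w+b^2)=F_\lambda(\sigma,w)$. Thus $\prod_jF_\lambda(\sigma_j,w_j)$, updated after each query, is a martingale with mean one.

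Using $\lambda/(1+\lambda w)\ge\lambda-2\lambda^2$ and $\log(1+\lambda w)\le\lambda w$, its final logarithm is at least
$$\frac\lambda2X-\lambda^2\sum_j\sigma_j^2\ \ge\ \frac\lambda2X-\lambda^2(X+q).$$
For $0<t\le q/16$, apply Markov's inequality with $\lambda=\pm\sqrt{t/q}$. This gives $|X|\le8\sqrt{qt}$, except with probability $2e^{-t}$. Polarizing with the vectors $(x\pm y)/2$, we obtain
$$\mathbb P_0\bigl(|x^\top Ey|>16\sqrt{qt}\bigr)\le4e^{-t}\qquad\text{whenever }\|x\|_{(d)},\|y\|_{(d)}\le1. \tag{15}$$

**Step 3: the norm of $E$.** First apply (15) with $t=6p\le q/16$ to all pairs from a net of the unit ball of $\|\cdot\|_{(d)}$. Except with probability $4\cdot81^pe^{-6p}\le4e^{-p}$,
$$|x^\top Ey|\le80\sqrt{pq}\,\|x\|_{(d)}\|y\|_{(d)}\qquad\text{for all }x,y. \tag{16}$$

Next let $h=\lceil\rho p\rceil$, which is at most $2\rho p$ for large $p$. For each support of size $h$, take a net of the Euclidean unit ball on that support. There are at most $\binom ph81^h\le(81e/\rho)^h$ pairs with a common support. Apply (15) to these pairs with $t=\omega p\ge h\log(600/\rho)$. Except with probability $4e^{-h}\le4e^{-\rho p}$,
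$$|x^\top Ex|\le32\sqrt{\omega pq}\qquad\text{for all $h$-sparse $x$ with }\|x\|\le1. \tag{17}$$

Split any unit vector as $x=x'+x''$, where $x'$ contains its $h$ largest coordinates in absolute value. Then $\|x'\|_{(d)}\le1$ and $\|x''\|_{(d)}\le\sqrt{d/h}\le\sqrt\rho$. Inequalities (16) and (17) give
$$\|E\|\le\bigl(32\sqrt\omega+240\sqrt\rho\bigr)\sqrt{pq}.$$
By (10), the right side of (14) is at most $1/4$. The failure probabilities sum to at most $11e^{-\rho p}$. ∎

**Lemma 7.** *For all large $p$, we have $\mathbb P_1(\mathcal G^c)\le4e^{-\rho p/4}$.*

*Proof.* By (12), $\mathcal L_{a,v}^2=\mathcal L_{a,2v}\exp(\theta\sum_jd_jv_j^2)$, and $\mathbb E_0\mathcal L_{a,2v}=1$. Since $d_j/p\le1$ and $\sum_jd_j/p\le s$,
$$\theta\sum_jd_jv_j^2\le\beta\max_{|U|=s}\|v_U\|^2.$$
Let $\mathcal L=\mathbb E_{a,v}\mathcal L_{a,v}$ be the likelihood ratio of the answers. Jensen's inequality and (11) give
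$$\mathbb E_0\mathcal L^2\le\mathbb E_v\exp\Bigl(\beta\max_{|U|=s}\|v_U\|^2\Bigr)\le\binom qs(1-2\beta)^{-s/2}\le e^{\rho p/2}.$$
By the Cauchy–Schwarz inequality and Lemma 6, $\mathbb P_1(\mathcal G^c)^2\le11e^{-\rho p/2}$. ∎

**Lemma 8.** *For all large $p$, the laws of the answers under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $1/10$.*

*Proof.* Let $(i_t,j_t)$ be the $t$th query, and put $X_t=a_{i_t}v_{j_t}$. Under $\mathbb P_1$, given $\mathcal F_{t-1}$, the $t$th answer has density
$$f(y)=\mathbb E_1\bigl[\exp(\sqrt\theta X_ty-\theta X_t^2/2)\bigm|\mathcal F_{t-1}\bigr]$$
with respect to $\mathcal N(0,1)$. At the observed answer, $f'/f=\sqrt\theta\,\mathbb E_1[X_t\mid\mathcal F_t]$.

Let $\mathrm{KL}$ denote the divergence of the law of the answers under $\mathbb P_1$ from their law under $\mathbb P_0$. The chain rule, the log-Sobolev inequality and conditional Jensen's inequality give
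$$\mathrm{KL}\le\frac\theta2\sum_t\mathbb E_1\bigl(\mathbb E_1[X_t\mid\mathcal F_t]\bigr)^2\le\frac\theta2\sum_t\mathbb E_1\bigl(\mathbb E_1[X_t\mid\mathcal F_T]\bigr)^2.$$
The queried positions are distinct and $\mathcal F_T$-measurable. By (13),
$$\mathrm{KL}\le\frac\theta2\,\mathbb E_1\bigl\|\mathbb E_1[av^\top\mid\mathcal F_T]\bigr\|_F^2\le\frac{\theta^2}2\,\mathbb E_1\bigl[\|\Sigma\|^2\|G\|_F^2\bigr].$$

Each answer is its signal plus a fresh standard Gaussian, so $\mathbb E_1\|G\|_F^2\le2T+2\theta pq$. By Lemma 5, the event $\mathcal G$ contributes at most
$$4\theta^2(T+\theta pq)\le4\beta^2c+o(1).$$
On $\mathcal G^c$, use $\|\Sigma\|\le p$ and $\|G\|_F\le\|Y\|_F$. Since $\mathbb E_1\|Y\|_F^4$ is polynomial in $p$, Lemma 7 and the Cauchy–Schwarz inequality show that this event contributes $o(1)$.

All these bounds are uniform over the algorithm. Hence $\mathrm{KL}\le1/50$ for large $p$, and Pinsker's inequality proves the lemma. ∎

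**Completing the proof.** Given a small $\varepsilon$, take $p=\lfloor(\beta/(100\varepsilon))^2\rfloor$. Choose $C_0$ so that $N\ge C_0/\varepsilon^2$ implies $N\ge2q$.

Form $\widetilde B$ by repeating each row of $B$ exactly $\mu=\lfloor N/(2p)\rfloor$ times and each column exactly $\mu'=\lfloor N/(2q)\rfloor$ times. Let $A$ be the matrix
$$\begin{pmatrix}0&\widetilde B\\ \widetilde B^\top&0\end{pmatrix},$$
padded with zeros to order $N$. Then $\lambda_1(A)=\sqrt{\mu\mu'}\,\|B\|$ and $\sqrt{\mu\mu'}\ge N/(4\sqrt{pq})$.

By Lemma 4, with probability $1-o(1)$, the values of $\lambda_1(A)/N$ under the two distributions lie on opposite sides of a fixed interval. The length of this interval is at least
$$\frac{\beta\sqrt q}{10}\cdot\frac1{4\sqrt{pq}}=\frac\beta{40\sqrt p}>2\varepsilon.$$
Comparing the algorithm's estimate with the midpoint of the interval gives a test whose acceptance probabilities under $\mathbb P_0$ and $\mathbb P_1$ differ by at least $1/3-o(1)$.

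Each query to $A$ can be answered with at most one query to $Y$. Suppose the algorithm makes at most $T$ queries. Fix its random seed, skip repeated queries, and add dummy queries until there are exactly $T$. By Lemma 8, the acceptance probabilities differ by at most $1/10$ for every seed, and hence also on average. This is a contradiction for small $\varepsilon$. The algorithm therefore makes more than $T=\lfloor cp^2\rfloor=\Omega(\varepsilon^{-4})$ queries. ∎
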